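\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\def\bb{{\bf b}} \def\ee{{\bf e}} \def\hh{{\bf h}}
\def\vv{{\bf v}} \def\ww{{\bf w}} \def\rr{\boldsymbol{\rho}}
\def\Ac{{\cal A}} \def\Rc{{\cal R}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{\huge The Cost of Sharing One Beam Between Downlink and Uplink
in Multi-Antenna Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much is lost when a multi-antenna base station uses the same
beam for the downlink broadcast and the uplink over-the-air aggregation in
federated learning (FL) over reciprocal channels. The loss is measured by the
per-round objective of joint downlink-uplink beamforming. If the aggregation
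weights are free, we show that the loss is at most 3~dB for all channels and
any numbers of antennas and devices. The bound is attained by the best of
three closed-form beams, and no smaller constant holds for all learning rates.
If the weights are prescribed, the worst-case loss factor for $K$ devices is
asymptotic to $\frac{3\sqrt3}{2\pi}K/\ln K$, and to $\sqrt{K/(2\ln K)}$ for
equal dataset sizes and power budgets. If the weights may move by $\epsilon$
in total variation, the worst case over all $K$ is asymptotic to
$1/(3\epsilon\ln(1/\epsilon))$. Each asymptotic law is matched by a
two-antenna system.
\end{abstract}

\section{Introduction}
In wireless federated learning (FL) \cite{McMahan}, every training round is a
round trip. A base station (BS) broadcasts a model, the devices train it
locally, and the BS averages the results. Analog transmission reduces the
bandwidth that this requires, but it adds receiver noise to the model in both
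directions. A multi-antenna BS can suppress the noise by beamforming.

Analog uplink aggregation was developed in \cite{Yang,ZhuWang}, the noisy
downlink was analyzed in \cite{Amiri}, and the two links were designed
together for a single-antenna BS in \cite{Guo}. Zhang, Dong, Liang, Afana, and
Ahmed \cite{Zhang} then treated a multi-antenna BS in time-division duplex
(TDD) mode. They derived a per-round objective from a convergence bound and
applied alternating optimization to a downlink beam, an uplink beam, and the
device powers. The extended version \cite{ZhangJ} also optimizes two beams.

In TDD, however, both beams face the same channels. This raises the question
of whether the second beam is needed. For unicast transmission under a sum
power constraint, uplink-downlink duality gives the same optimal beams in both
directions \cite{Schubert}. Zhu and Huang \cite{ZhuHuang} found a similar
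duality between over-the-air aggregation and max-min multicasting. Neither
result applies to the FL round trip. There, the downlink noises of all devices
add up, whereas the uplink noise is set by the worst device, and the
aggregation weights couple the two. The best general bound that we know of
follows from Ball's complex plank theorem \cite{Ball}. It provides one beam
that gives each of $K$ devices at least $1/K$ of its largest possible gain, so
sharing a beam loses a factor of at most $K$. Semidefinite relaxation gives the
same order \cite{Luo}. The compatibility of sum and maximum objectives has
been studied for facility location \cite{Han}, but to our knowledge not for
this problem.

In this paper, we determine the worst-case cost of sharing a beam, and show
that it depends on how freely the devices may be reweighted. With free
weights, as in \cite{Zhang}, we give a closed-form algorithm that merges any
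two beams into one and at most doubles the objective. With prescribed weights,
as in unbiased federated averaging, the loss grows with $K$, and we find its
growth together with the leading constant. We then do the same for weights
that are prescribed up to a small tolerance. Our algorithm combines two
familiar devices, phase randomization of beams (see, e.g., \cite{Wu}) and
truncated channel inversion \cite{ZhuWang}. The constant
$3\sqrt3/(2\pi)$ comes from the optimality of the hexagonal covering of the
plane \cite{Kershner,Gruber}.

\section{System Model}
\subsection{Downlink-Uplink Transmissions}
We consider one round of the system in \cite{Zhang}. The BS has $N$ antennas,
and device $k$ has channel $\hh_k\in\mathbb C^N$ in both directions. The BS
multicasts a model with $D$ parameters using a beam $\ww^{\rm dl}$ with
$\|\ww^{\rm dl}\|^2\le P_0$. Each device inverts its effective channel and runs
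$J$ gradient steps with learning rate $\eta$ on an $L$-smooth loss. It then
transmits with aligned phase and power scaling factor $p_k\le P_k$. As in the
per-round problem of \cite{Zhang}, the budgets $P_0$ and $P_k$ are given
constants that absorb the model norms. The BS combines with a unit-norm beam
$\ww^{\rm ul}$, and device $k$ obtains the aggregation weight
\[
\rho_k=\frac{\sqrt{p_k}\,|\hh_k^H\ww^{\rm ul}|}{\alpha},\qquad
\alpha\triangleq\sum_j\sqrt{p_j}\,|\hh_j^H\ww^{\rm ul}|.
\]

\subsection{Per-Round Objective}
Let $s\triangleq2\eta JL<1$, and let $\sigma_{\rm d}^2$ and $\sigma_{\rm u}^2$
be the noise variances at the devices and the BS. The objective in
\cite[Prop.~1]{Zhang} can be written as
\begin{equation}\label{eq:H}
H=\frac{LD}{2}\bigg[\sum_k\Big(\frac{s\rho_k}{1-s}+\rho_k^2\Big)
\frac{\sigma_{\rm d}^2}{|\hh_k^H\ww^{\rm dl}|^2}
+\frac{\sigma_{\rm u}^2}{2\alpha^2}\bigg].
\end{equation}
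The convergence bound in \cite{Zhang} is stated for $s\ge1/5$. Our results use
only the expression \eqref{eq:H} and hold for every $s\in[0,1)$. The case
$s=0$ is of separate interest. After $\sigma_{\rm u}^2$ is doubled, it is
proportional to the exact power of the receiver noise terms in the global
model update.

\section{Shared-Beam Formulation}
\subsection{The Cost of Sharing a Beam}
Full downlink power is always optimal in \eqref{eq:H}. Moreover, given
$\ww^{\rm ul}$ and a probability vector $\rr$, the best powers that realize
$\rr$ give $\alpha^{-2}=\max_k\rho_k^2/(P_k|\hh_k^H\ww^{\rm ul}|^2)$. Thus, up
to a constant factor, the objective for a downlink direction $\vv$ and an
uplink direction $\ww$ is
\begin{gather}
E(\vv,\ww,\rr)\triangleq A(\vv,\rr)+U(\ww,\rr),\label{eq:E}\\
A(\vv,\rr)\triangleq\sum_k\frac{\beta_k\|\vv\|^2}{|\hh_k^H\vv|^2},\quad
U(\ww,\rr)\triangleq\max_k\frac{\nu_k\rho_k^2\|\ww\|^2}{|\hh_k^H\ww|^2},
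\nonumber
\end{gather}
where $\beta_k\triangleq s\rho_k+(1-s)\rho_k^2$ and
$\nu_k\triangleq(1-s)P_0\sigma_{\rm u}^2/(2\sigma_{\rm d}^2P_k)$. Devices with
$\rho_k=0$ are omitted from both terms. A device with $\rho_k>0$ and zero gain
makes the cost infinite.

A \emph{shared-beam design} has $\vv=\ww$. Let
$d(\rr,\rr')\triangleq\sum_k(\rho_k-\rho_k')_+$ be the total variation
distance. For $\epsilon\in[0,1]$, define
\begin{equation}\label{eq:kappa}
\kappa(K,\epsilon)\triangleq\sup\ \inf_{\bb,\ d(\rr,\rr')\le\epsilon}
\frac{E(\bb,\bb,\rr')}{E(\vv,\ww,\rr)}.
\end{equation}
The supremum is over all $N$, all systems with at most $K$ devices, and all
designs $(\vv,\ww,\rr)$ of finite cost. We write $\kappa(\infty,\epsilon)$
when the number of devices is unrestricted.

For $\epsilon=1$, \eqref{eq:kappa} is the worst ratio between the optimal
values of the problem in \cite{Zhang} with and without a shared beam. For
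$\epsilon=0$, it is the worst such ratio when the weights are prescribed, for
example by the dataset sizes. We also let $\kappa_\Delta(K)$ denote
$\kappa(K,0)$ restricted to uniform weights and budgets with
$\max_kP_k\le\Delta\min_kP_k$.

In all upper bounds, we fix a design $(\vv,\ww,\rr)$ of finite cost with
$\|\vv\|=\|\ww\|=1$, discard the devices of zero weight, and abbreviate
$A=A(\vv,\rr)$ and $U=U(\ww,\rr)$.

\subsection{Beams in the Span of Two Beams}
Let $A_k\triangleq\beta_k/|\hh_k^H\vv|^2$,
$z_k\triangleq-\hh_k^H\ww/\hh_k^H\vv$, and $q_k\triangleq1/z_k$. For
$\bb=\ww+\zeta\vv$, we have $\|\bb\|\le1+|\zeta|$ and
\begin{equation}\label{eq:pencil}
|\hh_k^H\bb|=|\hh_k^H\vv|\,|\zeta-z_k|=|\hh_k^H\ww|\,|1-\zeta/z_k|.
\end{equation}
Hence, each device has one null $z_k$ in the $\zeta$-plane, and a shared beam
must keep away from the nulls. The next lemma shows that every configuration
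of nulls occurs with two antennas. We use it for the asymptotic lower bounds.

\begin{lemma}\label{lem:family}
Let $\rr$ have positive entries, and let $z_k=1/q_k\in\mathbb C\setminus\{0\}$,
$A_k>0$, and $u_k>0$ be arbitrary. There is a system with $N=2$ and
$\nu_k=u_k\beta_k/(\rho_k^2A_k|q_k|^2)$ in which
$E(\ee_1,\ee_2,\rr)=\sum_kA_k+\max_ku_k$. For a beam $\bb$ proportional to
$(\zeta,1)$, or to $(1,\xi)$ with $\xi=1/\zeta$, it satisfies
\begin{align}
A(\bb,\rr)&=\sum_k\frac{A_k(1+|\zeta|^2)}{|\zeta-z_k|^2}
=\sum_k\frac{A_k|q_k|^2(1+|\xi|^2)}{|\xi-q_k|^2},\label{eq:famA}\\
U(\bb,\rr')&=\max_k u_k\Big(\frac{\rho_k'}{\rho_k}\Big)^2
\frac{1+|\zeta|^2}{|1-\zeta/z_k|^2}\nonumber\\
&=\max_k u_k\Big(\frac{\rho_k'}{\rho_k}\Big)^2
\frac{1+|\xi|^2}{|\xi-q_k|^2}.\label{eq:famU}
\end{align}
The expressions in $\xi$ remain valid at $\xi=0$.
\end{lemma}
\begin{IEEEproof}
Take $\hh_k^H\bb=\sqrt{\beta_k/A_k}\,(b_1-z_kb_2)$, choose $P_k$ to give the
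stated $\nu_k$, and substitute into \eqref{eq:E}.
\end{IEEEproof}

\section{Shared-Beam Design}
\subsection{Free Aggregation Weights}
When the weights are free, a device near a null can be turned down. The
difficulty is that the lost weight must be recovered from other devices
without raising either noise term. We mix the two beams at three relative
phases and use the following inequality, in which $\omega\triangleq e^{2\pi i/3}$.

\begin{lemma}\label{lem:three}
For all nonzero $x,y\in\mathbb C$,
\[
\sum_{j=0}^2\min\bigg\{\frac{|\omega^jx+y|^2}{|x|^2},\
\frac{|\omega^jx+y|}{|y|}\bigg\}\ge3 .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:free}.\end{IEEEproof}

The first entry of the minimum limits how much weight a device can take
without adding downlink noise, and the second does the same for the uplink.
Lemma~\ref{lem:three} says that, on average over the phases, each device can
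keep its original weight. This leads to Algorithm~\ref{alg}, which takes
$O(NK)$ operations.

\begin{algorithm}[t]
\caption{Merging Two Beams into One}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t=\sqrt A/(\sqrt A+\sqrt U)$.
\STATE Set $x_k=\sqrt t\,\hh_k^H\vv$ and $y_k=\sqrt{1-t}\,\hh_k^H\ww$.
\STATE For $j=0,1,2$, set $\bb_j=\omega^j\sqrt t\,\vv+\sqrt{1-t}\,\ww$ and
\[
\phi_{kj}=\min\big\{|\hh_k^H\bb_j|^2/|x_k|^2,\ |\hh_k^H\bb_j|/|y_k|\big\}.
\]
\STATE Set $f_{kj}=3\phi_{kj}/(\phi_{k0}+\phi_{k1}+\phi_{k2})$ and
$Z_j=\sum_k\rho_kf_{kj}$.
\STATE For each $j$ with $Z_j>0$, set $\rho_k^{(j)}=\rho_kf_{kj}/Z_j$.
\STATE Return the pair $(\bb_j,\rr^{(j)})$ of least cost.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:free}
For every system and every design of finite cost, the output $(\bb,\rr')$ of
Algorithm~\ref{alg} satisfies
\[
E(\bb,\bb,\rr')\le(\sqrt A+\sqrt U)^2\le2E(\vv,\ww,\rr).
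\]
Moreover, for every $K\ge2$,
\[
\frac{2}{1+\eta JL}=\frac4{2+s}\le\kappa(K,1)\le2 .
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:free}.\end{IEEEproof}

\begin{remark}
The input need not be optimal, so Algorithm~\ref{alg} can be applied to the
output of the method in \cite{Zhang}. For $s=0$, the worst-case loss is exactly
$2$. For $s=1/5$, the value used in the simulations of \cite{Zhang}, it lies
between $20/11$ (2.6~dB) and $2$ (3.0~dB). We do not determine its exact value
for fixed $s>0$.
\end{remark}

\subsection{Prescribed Aggregation Weights}
Reweighting changes the loss that FL minimizes when the local datasets differ.
If it is forbidden, a constant loss is no longer possible.

\begin{proposition}\label{prop:fixed}
For every fixed $s\in[0,1)$, as $K\to\infty$,
\[
\kappa(K,0)=\Big(\frac{3\sqrt3}{2\pi}+o(1)\Big)\frac{K}{\ln K}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:fixed}.\end{IEEEproof}

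The proof explains both the logarithm and the constant. By \eqref{eq:pencil},
a device raises the uplink cost by a factor $\lambda$ on roughly a disc of
radius $\lambda^{-1/2}$ in the coordinate $\log\zeta$. The values of $\zeta$
that are acceptable for the downlink fill a strip of area about
$\pi\ln\lambda$. To rule out all of them, the $K$ discs must cover the strip,
and the most economical covering is hexagonal.

The systems that attain Proposition~\ref{prop:fixed} have very unequal power
budgets. For comparable budgets, the growth is slower.

\begin{proposition}\label{prop:equal}
For every fixed $s\in[0,1)$ and $\Delta\ge1$, as $K\to\infty$,
\[
\kappa_\Delta(K)=(1+o(1))\sqrt{\frac{\Delta K}{2\ln K}}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:equal}.\end{IEEEproof}

\subsection{Weights Prescribed up to a Tolerance}
Any positive tolerance makes the loss bounded in $K$. For small tolerances, the
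tradeoff is as follows.

\begin{proposition}\label{prop:tol}
For every fixed $s\in[0,1)$, as $\epsilon\to0^+$,
\[
\kappa(\infty,\epsilon)=\frac{1+o(1)}{3\epsilon\ln(1/\epsilon)}.
\]
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:tol}.\end{IEEEproof}

\begin{remark}
If all local gradients at a given model have norm at most $G$, then moving the
weights by $\epsilon$ changes their weighted average by at most $2G\epsilon$.
Proposition~\ref{prop:tol} therefore gives the noise penalty at which a shared
beam can keep this bias small in a network of any size.
\end{remark}

\section{Conclusion}
We have quantified the value of the second beam in joint downlink-uplink
beamforming for FL over reciprocal channels. With free aggregation weights, it
is worth at most 3~dB, and two beams can be merged in closed form. With
prescribed weights, its value is unbounded, and we have obtained the exact
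asymptotics in the number of devices and in the weight tolerance. These are
worst-case statements about the per-round objective. The loss under specific
fading models, and its effect on the final test accuracy, remain to be studied.

\appendices
\section{Proofs of Lemma~\ref{lem:three} and Proposition~\ref{prop:free}}
\label{app:free}
\emph{Lemma~\ref{lem:three}:} By scaling, assume $y=1$. Let $r=|x|$ and
$g_j=|1+\omega^jx|$, so that $\sum_jg_j^2=3(1+r^2)$.

If $r\ge1$, then $g_j\le1+r\le1+r^2$. Both $g_j^2/r^2$ and $g_j$ are thus at
least $g_j^2/(1+r^2)$, and summing proves the claim.

Let $r<1$. A complex number $z$ with $|z|\le2$ satisfies
$|z|\ge\operatorname{Re}z+(\operatorname{Im}z)^2/4$, since
$(|z|-\operatorname{Re}z)(|z|+\operatorname{Re}z)=(\operatorname{Im}z)^2$.
Applying this to $1+\omega^jx$ and summing gives $\sum_jg_j\ge3+3r^2/8$. At
least two of the numbers $\omega^jx$ have real part at least $-r/2$. For these,
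$g_j^2\ge1-r+r^2\ge r^2$, so $g_j\ge r^2$ and the minimum equals $g_j$. For the
remaining index, the minimum is at least $g_j-r^2/4$, because
$(g_j/r-r/2)^2\ge0$. The total is at least $3+r^2/8$.

\emph{Upper bound:} Since $\hh_k^H\bb_j=\omega^jx_k+y_k$,
Lemma~\ref{lem:three} gives $f_{kj}\le\phi_{kj}$. Hence, whenever $f_{kj}>0$,
\[
\frac{f_{kj}}{|\hh_k^H\bb_j|^2}\le\frac1{t|\hh_k^H\vv|^2},\quad
\frac{f_{kj}^2}{|\hh_k^H\bb_j|^2}\le\frac1{(1-t)|\hh_k^H\ww|^2}.
\]
Apply the first bound to the downlink terms and the second to the uplink term.
For $Z_j>0$, we obtain $E(\bb_j,\bb_j,\rr^{(j)})\le\|\bb_j\|^2T_j/Z_j^2$, where
\[
T_j\triangleq\frac1t\sum_k
\frac{s\rho_kZ_j+(1-s)\rho_k^2f_{kj}}{|\hh_k^H\vv|^2}+\frac U{1-t}.
\]
The averages over $j$ of $f_{kj}$, $Z_j$, and $\|\bb_j\|^2$ all equal $1$.
Hence, the average of $T_j$ is $A/t+U/(1-t)=(\sqrt A+\sqrt U)^2$. Let $E^\star$
be the returned cost. Then $Z_j\sqrt{E^\star}\le\|\bb_j\|\sqrt{T_j}$ for all
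$j$, including those with $Z_j=0$. Averaging over $j$ and using the
Cauchy--Schwarz inequality gives $\sqrt{E^\star}\le\sqrt A+\sqrt U$.

\emph{Lower bound:} Let $N=2$, $\hh_1=\ee_1$, $\hh_2=M\ee_2$, $\nu_1=M^{-2}$,
and $\nu_2=M^2$. Since $\beta_1\ge\rho_1^2$, every unit-norm shared beam with
any weights costs at least
\[
\rho_1^2/|b_1|^2+\rho_2^2/|b_2|^2\ge(\rho_1+\rho_2)^2=1.
\]
Now take $\rr=(\frac12,\frac12)$ and unit vectors with
$|v_2|^2=|w_1|^2=1/M$. As $M\to\infty$, we have $A\to(1+s)/4$ and $U\to1/4$.
Thus, $\kappa(K,1)\ge4/(2+s)$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}
From here on, $\gamma\in(0,1)$ is a constant that is sent to zero at the end of
each proof. Implied constants may depend on $\gamma$ and $\Delta$, but not on
the system. We use the elementary bound
\begin{equation}\label{eq:int}
\int_{|\zeta|\le1,\ |\zeta-z|\ge a}\frac{d^2\zeta}{|\zeta-z|^2}
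\le\pi+2\pi\ln\frac1a,\quad 0<a\le1 .
\end{equation}
We also use the moment theorem of L.~Fejes T\'oth, as stated in
\cite{Gruber}. Let $\psi:[0,\infty)\to\mathbb R$ be non-decreasing, let $\Rc$
be a convex polygon with at most six sides, and let $X$ be a set of $K$ points
in the plane. Then
\begin{equation}\label{eq:FT}
\int_\Rc\min_{x\in X}\psi(|\tau-x|)\,d^2\tau
\ge K\int_{\cal H}\psi(|\tau|)\,d^2\tau,
\end{equation}
where $\cal H$ is a regular hexagon of area $|\Rc|/K$ centered at $0$.

\emph{Upper bound:} Let $\ell=\ln K$, $r_0^2=\ell^3/K$, and
\[
\Rc=[\ln r_0,-\ln\ell]\times[-\pi+1/\ell,\pi-1/\ell]\subset\mathbb C.
\]
Its area is $(\pi+o(1))\ell$. The circumradius $\varrho$ of $\cal H$ satisfies
$\frac{3\sqrt3}2\varrho^2=|\Rc|/K$, so
$\varrho^{-2}=(\frac{3\sqrt3}{2\pi}+o(1))K/\ell$. Put
$\delta=(1-\gamma)\varrho$.

Let $X$ consist of the principal logarithms of the $z_k$, padded with other
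points if necessary. Apply \eqref{eq:FT} with $\psi$ the indicator of
$[\delta,\infty)$. The points of $\Rc$ at distance at least $\delta$ from $X$
then fill at least a fraction of $\Rc$ that is positive and depends only on
$\gamma$. In particular, their area is at least $1$ for large $K$. Since
$\delta<1/\ell$, they are also at distance at least $\delta$ from all other
logarithms of the $z_k$.

Let $\Omega$ be the image of these points under the exponential map. It has
area at least $r_0^2$ and lies in $r_0\le|\zeta|\le1/\ell$. From
$|\log u|\le-\ln(1-|1-u|)$ for $|1-u|<1$, every $\zeta\in\Omega$ satisfies
\[
|1-\zeta/z_k|\ge\delta'\triangleq1-e^{-\delta}\quad\text{for all }k.
\]
It follows that $r_0\le|\zeta-z_k|+|z_k|\le2|\zeta-z_k|/\delta'$. By
\eqref{eq:int}, $\int_\Omega|\zeta-z_k|^{-2}d^2\zeta=O(\ell)$ for each $k$.
Averaging over $\Omega$, we find $\zeta\in\Omega$ with
\[
\sum_kA_k|\zeta-z_k|^{-2}\le O(\ell)A/r_0^2=O(K/\ell^2)A.
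\]
By \eqref{eq:pencil}, the beam $\bb=\ww+\zeta\vv$ has
\[
E(\bb,\bb,\rr)\le O(K/\ell^2)A+(1+o(1))\delta^{-2}U.
\]
As $K/\ell^2=o(\delta^{-2})$, we conclude that
$\kappa(K,0)\le(1+o(1))\delta^{-2}$.

\emph{Lower bound:} Let $\lambda=(1-\gamma)\frac{3\sqrt3}{2\pi}K/\ln K$, and
now let $r_0^2=1/(4\lambda\ln\lambda)$. We apply Lemma~\ref{lem:family} with
uniform weights, all $u_k=1$, and three groups of devices.
\begin{enumerate}
\item One device has $z_0=r_0$ and $A_0=1/\ln\lambda$. By \eqref{eq:famA}, every
beam with $|\zeta|\le r_0$ costs at least $A_0/(4r_0^2)=\lambda$.
\item Tile the plane by regular hexagons of circumradius
$\delta=\ln(1+\lambda^{-1/2})$. For each hexagon that meets
$[\ln r_0,0]\times[-\pi,\pi]$, add a device with $z_k=e^x$, where $x$ is its
center. The number of these devices is at most
\[
\frac{(\ln(1/r_0)+4\delta)(2\pi+4\delta)}{(3\sqrt3/2)\delta^2}
=(1-\gamma+o(1))K.
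\]
If $r_0\le|\zeta|\le1$, then
$|1-\zeta/z_k|\le e^\delta-1=\lambda^{-1/2}$ for some $k$. By \eqref{eq:famU},
the cost is at least $\lambda$.
\item Add $O(\lambda)=o(K)$ devices whose points $q_k\ne0$ form a
$\lambda^{-1/2}$-net of the unit disc. By \eqref{eq:famU}, every beam with
$|\xi|\le1$ costs at least $\lambda$.
\end{enumerate}
For large $K$, there are at most $K$ devices, and every shared beam costs at
least $\lambda$. Choose the $A_k$ of the last two groups to sum to
$1/\ln\lambda$. Then $E(\ee_1,\ee_2,\rr)=1+2/\ln\lambda$, and so
$\kappa(K,0)\ge(1-o(1))\lambda$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:equal}}\label{app:equal}
Let $m$ be the measure $|\xi|^{-2}d^2\xi$ on $\mathbb C\setminus\{0\}$. It is
invariant under multiplication by nonzero constants and under inversion.

\emph{Upper bound:} Let $\ell=\ln K$, and let
$a_k(\bb)=\beta_k\|\bb\|^2/|\hh_k^H\bb|^2$ be the downlink term of device $k$.
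Its uplink term is $c_ka_k(\bb)$ with $c_k=\nu_k\rho_k^2/\beta_k$. By
assumption, $c\le c_k\le\Delta c$ for some $c>0$. Put $r=\Delta cA/U$. Reusing
either of the given beams yields
\begin{align}
E(\vv,\vv,\rr)&\le A+\Delta cA=A+rU,\label{eq:usev}\\
E(\ww,\ww,\rr)&\le KU/c+U=\Delta KA/r+U.\label{eq:usew}
\end{align}
If $r\le\sqrt K/\ell$ or $r\ge K$, one of these has ratio $o(\sqrt{K/\ell})$ to
$A+U$. We may therefore assume $\sqrt K/\ell<r<K$.

Let $\mu=(1+\gamma)r/\ln r$, and consider $\bb=\vv+\xi\ww$ with $\xi$ in the
annulus $\Ac=\{\ell\mu^{-1/2}\le|\xi|\le1/\ell\}$. We have
$m(\Ac)=(\pi+o(1))\ln r$, $\|\bb\|\le1+1/\ell$, and
\[
\frac{a_k(\bb)}{\|\bb\|^2}=\frac{a_k(\ww)}{|\xi-q_k|^2}
=\frac{A_k}{|1-\xi/q_k|^2}.
\]
Let $D_k$ be the disc with center $q_k$ and radius $R_k$, where
$R_k^2=c_ka_k(\ww)/(\mu U)\le1/\mu$. Outside all these discs,
$U(\bb,\rr)\le\|\bb\|^2\mu U$.

For $\xi\in D_k\cap\Ac$, we have $|q_k|\le|\xi|+R_k\le(1+1/\ell)|\xi|$. Hence,
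$m(D_k\cap\Ac)\le(1+1/\ell)^2\pi R_k^2/|q_k|^2$. Since
$a_k(\ww)/|q_k|^2=A_k$,
\[
\sum_k\frac{R_k^2}{|q_k|^2}\le\frac{\Delta cA}{\mu U}=\frac{\ln r}{1+\gamma}.
\]
Remove from $\Ac$ the discs $D_k$ and the sets $\{|1-\xi/q_k|<1/K\}$. The
latter have total measure $O(1/K)$. The remaining set $\Omega$ thus has
$m(\Omega)\ge1$ for large $K$. Splitting the integral at $|1-\xi/q_k|=1/2$
gives
\[
\int_\Omega\frac{dm}{|1-\xi/q_k|^2}\le4m(\Ac)+8\pi\ln K=O(\ell).
\]
By averaging, some $\xi\in\Omega$ has
$E(\bb,\bb,\rr)\le O(\ell)A+(1+o(1))\mu U$. Together with \eqref{eq:usew}, the
best shared beam costs at most
\[
O(\ell)(A+U)+(1+o(1))\min\{\mu U,\ \Delta KA/r\}.
\]
The minimum is at most the geometric mean of its entries, which is at most
$\frac12\sqrt{(1+\gamma)\Delta K/\ln r}\,(A+U)$. Since
$\ln r\ge(\frac12-o(1))\ell$, the upper bound follows.

\emph{Lower bound:} Let $\mu^2=2\Delta K/\ln K$. We first construct
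$O(\mu\ln\mu)$ pairs $(q_k,R_k)$, with $q_k\ne0$ and $0<R_k\le\mu^{-1/2}$, such
that
\begin{gather}
\max_k\frac{R_k^2(1+|\xi|^2)}{|\xi-q_k|^2}\ge1
\quad\text{for all }|\xi|\le\mu^2,\label{eq:cover}\\
\sum_kR_k^2/|q_k|^2\le(1+\gamma)\ln\mu+O(1).\label{eq:budget}
\end{gather}

The unit square can be covered by finitely many closed discs of radius at most
$1$, with centers in its interior and total area at most $1+\gamma$. Indeed,
by Vitali's covering theorem, finitely many disjoint discs fill all but area
$\gamma/4$ of it. The rest can be covered by small grid squares of total area
at most $\gamma/2$, and we take their circumscribed discs.

Place a scaled copy of this covering in each square of the grid
$\mu^{-1/2}\mathbb Z^2$ that meets the unit disc. This uses $O(\mu)$ discs and
gives \eqref{eq:cover} for $|\xi|\le1$. The ratio $R_k/|q_k|$ is scale
invariant. Thus, the square with index $n\in\mathbb Z^2$ contributes at most
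$(1+\gamma)/(\pi(|n|-\sqrt2)^2)$ to \eqref{eq:budget} if $|n|\ge3$, and $O(1)$
otherwise. The sum over $|n|\le\sqrt\mu+2$ is at most
$(1+\gamma)\ln\mu+O(1)$.

Next, for each integer $0\le j\le2\log_2\mu$, choose a $2^j\mu^{-1/2}$-net of
$O(\mu)$ points $q_k$ in the annulus $2^j\le|\xi|\le2^{j+1}$, and set
$R_k=\mu^{-1/2}$. This gives \eqref{eq:cover} on that annulus and adds
$O(4^{-j})$ to \eqref{eq:budget}. The construction is complete.

Let $c=K/\mu$, and apply Lemma~\ref{lem:family} with $K$ devices and uniform
weights. For each pair above, take a device with point $q_k$,
$u_k=\mu R_k^2\le1$, and $A_k=u_k/(\Delta c|q_k|^2)$. The other $(1-o(1))K$
devices have $q_k=\mu$, $u_k=1$, and $A_k=1/(c\mu^2)$. Then
$u_k/(A_k|q_k|^2)\in\{c,\Delta c\}$, so the budgets differ by a factor of at
most $\Delta$. By \eqref{eq:budget},
\[
E(\ee_1,\ee_2,\rr)\le\frac{\mu^2\big((1+\gamma)\ln\mu+O(1)\big)}{\Delta K}
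+\frac1\mu+1,
\]
which is $2+\gamma+o(1)$.

A shared beam with $|\xi|\le\mu^2$ costs at least $\mu$, by \eqref{eq:famU} and
\eqref{eq:cover}. If $|\xi|\ge\mu^2$ or $\bb=\ee_2$, then by \eqref{eq:famA} the
second group of devices costs at least
$(1-o(1))(K/c)(1+1/\mu)^{-2}=(1-o(1))\mu$. Hence,
$\kappa_\Delta(K)\ge(1-o(1))\mu/(2+\gamma)$. Finally,
$\mu/2=\sqrt{\Delta K/(2\ln K)}$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:tol}}\label{app:tol}
Both bounds rest on the following integral, as $\lambda\to\infty$:
\begin{equation}\label{eq:cone}
\int\big(1-\sqrt\lambda\,|1-u|\big)_+\,dm(u)=(1+o(1))\frac{\pi}{3\lambda}.
\end{equation}

\emph{Upper bound:} Let $\lambda=(1+\gamma)/(3\epsilon\ln(1/\epsilon))$,
$\ell=\ln\lambda$, and $r_0^2=\ell^3/\lambda$. The annulus
$\Ac=\{r_0\le|\zeta|\le1/\ell\}$ has $m(\Ac)=(\pi+o(1))\ell$. Define
\[
f_k(\zeta)=\min\{1,\sqrt\lambda\,|1-\zeta/z_k|\},\quad
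Z(\zeta)=\sum_k\rho_kf_k(\zeta).
\]
By \eqref{eq:cone}, the $m$-average of $1-Z$ over $\Ac$ is at most
$(1+o(1))\epsilon/(1+\gamma)$. By Markov's inequality, the set
$\Omega=\{\zeta\in\Ac:1-Z\le\epsilon\}$ has $m(\Omega)\ge1$ for small
$\epsilon$. Its area is therefore at least $r_0^2$.

For $\zeta\in\Omega$, take $\bb=\ww+\zeta\vv$ and $\rho_k'=\rho_kf_k/Z$. Since
$Z\le1$, we have $d(\rr,\rr')\le\sum_k\rho_k(1-f_k)\le\epsilon$. Moreover,
$s\rho_k'+(1-s)\rho_k'^2\le\beta_kf_k/Z^2$. Thus, \eqref{eq:pencil} gives
\[
E(\bb,\bb,\rr')\le(1+o(1))\bigg(\sum_k\frac{A_kf_k(\zeta)}{|\zeta-z_k|^2}
+\lambda U\bigg).
\]
Let $a=r_0/(2\sqrt\lambda)$. If $\zeta\in\Ac$ and $|\zeta-z_k|\le a$, then
$|z_k|\ge r_0/2$, so $f_k\le|\zeta-z_k|/a$. Together with \eqref{eq:int}, this
yields
\[
\int_\Ac\frac{f_k(\zeta)\,d^2\zeta}{|\zeta-z_k|^2}
\le3\pi+2\pi\ln\frac1a=O(\ell).
\]
Hence, for some $\zeta\in\Omega$, the sum over $k$ is at most
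$O(\ell)A/r_0^2=o(\lambda)A$. This proves
$\kappa(\infty,\epsilon)\le(1+o(1))\lambda$.

\emph{Lower bound:} Let $\lambda=(1-\gamma)/(3\epsilon\ln(1/\epsilon))$,
$\ell=\ln\lambda$, and $r_0^2=1/(16\lambda\ell)$. We apply
Lemma~\ref{lem:family} with all $u_k=1$ and three groups of devices.
\begin{enumerate}
\item One device has weight $\rho_0=\ell^{-1/2}$, $z_0=r_0$, and $A_0=1/\ell$.
\item The second group has total weight $1-2\ell^{-1/2}$. Its points $z_k$ are
spread according to $m$ over $r_0/2\le|z|\le2$, a set of measure
$(\pi+o(1))\ell$.
\item The third group has total weight $\ell^{-1/2}$. Its points $q_k$ are
spread uniformly by area over $|q|\le2$.
\end{enumerate}
We use finitely many devices, with nonzero points, to approximate the last two
distributions. The summands below are uniformly continuous in the point and
the beam on the stated compact ranges. Hence, for each $\epsilon$, the sums can
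be made arbitrarily close to the corresponding integrals, uniformly in the
beam. Choose the $A_k$ of the last two groups to sum to $1/\ell$, so that
$E(\ee_1,\ee_2,\rr)=1+2/\ell$.

Suppose that $E(\bb,\bb,\rr')<\lambda$ and $d(\rr,\rr')\le\epsilon$, with
$\epsilon$ small. There are three cases.

If $|\zeta|\le r_0$, we use $\rho_0'\ge\rho_0-\epsilon\ge\rho_0/2$. The downlink
term of the first device is then at least $\frac14A_0/(4r_0^2)=\lambda$.

If $r_0\le|\zeta|\le1$, then \eqref{eq:famU} forces
$\rho_k'\le\rho_k\sqrt\lambda\,|1-\zeta/z_k|$. Summing over the second group
and using \eqref{eq:cone},
\begin{align*}
d(\rr,\rr')&\ge\sum_k\rho_k\big(1-\sqrt\lambda\,|1-\zeta/z_k|\big)_+\\
&=\frac{1+o(1)}{3\lambda\ell}=\frac{(1+o(1))\epsilon}{1-\gamma}>\epsilon.
\end{align*}

If $|\xi|\le1$, then \eqref{eq:famU} forces
$\rho_k'\le\rho_k\sqrt\lambda\,|\xi-q_k|$. Summing over the third group,
\[
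d(\rr,\rr')\ge\sum_k\rho_k\big(1-\sqrt\lambda\,|\xi-q_k|\big)_+
=\frac{1+o(1)}{12\lambda\sqrt\ell}>\epsilon.
\]

Each case is a contradiction. Therefore,
$\kappa(\infty,\epsilon)\ge\lambda/(1+2/\ell)$. \hfill$\blacksquare$

\end{document}
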